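# On a gap in the stability under perturbations of long-run average optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory, Mammadov and Manic proved that the value of a long-run average optimal control problem, taken in its linear programming form, changes by $O(\varepsilon)$ under an $\varepsilon$-perturbation of the dynamics if the convexified velocity sets contain a fixed ball around the origin. We show that, for locally approximately controllable systems on a connected state set, this condition cannot be weakened. For every such system that violates it and every $\beta\in(0,1)$, some constant perturbation changes the value for some $\beta$-Hölder cost by at least $c\,\varepsilon^{2\beta/(1+\beta)}$. For suitable continuous costs, the stability constants of the semi-infinite approximations of degree $d$, on a fixed interval of $\varepsilon$, outgrow any prescribed sequence of order $o(\sqrt d)$. Examples in every dimension $m\ge2$ show that the exponent and the rate $\sqrt d$ are sharp.

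*Key words and phrases.* Stability under perturbations, occupational measures, controllability, lower bounds.

## 1. Introduction

Let $U$ be a compact metric space, let $Y\subset\mathbf R^m$ be a compact set with nonempty interior, and consider the systems

$$y'(t)=f_\varepsilon(u(t),y(t)),\qquad f_\varepsilon=f_0+\varepsilon f_1,\qquad u(t)\in U,\quad y(t)\in Y. \tag{1.1}$$

The maps $f_0,f_1:U\times\mathbf R^m\to\mathbf R^m$ are continuous, and Lipschitz in $y$ uniformly in $u$. The system with $\varepsilon=0$ is called *reduced*.

The long-run average optimal control (LRAOC) problem is to minimize $\liminf_{T\to\infty}T^{-1}\int_0^Tq(u(t),y(t))\,dt$ for a continuous cost $q$. Its infinite-dimensional linear programming (IDLP) form is

$$G^*(\varepsilon)=\min_{\gamma\in W(\varepsilon)}\int_{U\times Y}q\,d\gamma, \tag{1.2}$$

where $W(\varepsilon)$ consists of the probability measures on $U\times Y$ such that

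$$\int_{U\times Y}\nabla\phi(y)^Tf_\varepsilon(u,y)\,\gamma(du,dy)=0 \tag{1.3}$$

for all $\phi\in C^1$. The two problems have the same value under mild conditions (see [5, 7]). Following Gaitsgory, Mammadov and Manic [6], we work throughout with the value (1.2).

Imposing (1.3) only for polynomials of degree at most $d$ gives a semi-infinite linear programming (SILP) problem, with feasible set $W_d(\varepsilon)$ and value $G_d(\varepsilon)\le G^*(\varepsilon)$. A minimum over the empty set is $+\infty$.

Two controllability conditions are used in [6]. The reduced system is *locally approximately controllable* if there is a subset of $Y$, dense in some ball, any two points of which can be joined by a trajectory in $Y$. Then $|G_d(\varepsilon)-G_d(0)|=O(\varepsilon)$ for each $d$, possibly not uniformly in $d$ ([6, Theorem 3.2]). The second condition is stronger.

**Assumption I.** There is $\alpha>0$ such that $\operatorname{co}f_0(U,y)$ contains the ball of radius $\alpha$ centered at the origin for all $y\in Y$.

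Under this assumption the estimate is uniform in $d$. Moreover, for every $f_1$ and every continuous $q$, there is $L$ such that

$$|G^*(\varepsilon)-G^*(0)|\le L\varepsilon\quad\text{for all small }\varepsilon>0 \tag{1.4}$$

([6, Theorem 3.3 and Corollary 3.4]).

Many controllability conditions lie between these two, and one may ask which of them give the same conclusions. We show that, on a connected set, none does. Let $Y$ be connected, and take *any* locally approximately controllable reduced system that violates Assumption I. Then there is a constant perturbation $f_1$ with the following properties (Theorem 2.2 and Corollary 2.5).

- **(a)** For each $\beta\in(0,1)$, some $\beta$-Hölder cost has $G^*(\varepsilon)-G^*(0)\ge c\,\varepsilon^{2\beta/(1+\beta)}$ for all small $\varepsilon$.
- **(b)** No modulus of continuity of $G^*$ at zero is valid for all continuous costs.
- **(c)** Given any sequence of order $o(\sqrt d)$, there is a continuous cost for which the stability constants of $G_d$, on any fixed interval of $\varepsilon$, grow faster than that sequence.

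The bounds in (a) and (c) are the best possible for every $m\ge2$. A linear system violating Assumption I is stable with the exponent $2\beta/(1+\beta)$ for all perturbations and all $\beta$-Hölder costs (Theorem 3.1). A bilinear one has stability constants $O(\sqrt d)$ for all perturbations and all continuous costs (Theorem 3.4). Thus there is a gap: for the systems considered, the worst-case stability exponent over $\beta$-Hölder costs is never strictly between $2\beta/(1+\beta)$ and $1$, and the lower endpoint occurs.

The closest earlier work is [6], which gives sufficient conditions only. Continuous dependence estimates are also available for ergodic problems with nondegenerate diffusion [10]. Assumption I is a condition of Petrov type, and such conditions are known to characterize Lipschitz continuity of the minimum time function (see [2, Chapter IV] and [11]). That characterization does not settle the present question, since a long-run optimal process may avoid the places where controllability degenerates. Indeed, Assumption I is *not* necessary for (1.4) if only Lipschitz costs are allowed (Remark 3.3). We know of no earlier lower bound that applies to all the systems described above.

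The idea behind the exponent is the following. When Assumption I fails, there are a closed trajectory $\Gamma$, possibly a single point, and a local coordinate $z$ that can be decreased only at a rate of the order of the distance from $\Gamma$. The perturbation increases $z$ at a rate of order $\varepsilon$. With the cost $\operatorname{dist}(y,\Gamma)^\beta$, a short excursion to distance $r$ costs about $r^{1+\beta}$ and lowers $z$ by about $r^2$ at best. Letting $z$ drift by this amount between excursions costs about $r^{2\beta}$ per unit time. The total $r^{2\beta}+\varepsilon r^{\beta-1}$ is at least of order $\varepsilon^{2\beta/(1+\beta)}$.

The pair of scales $r,r^2$ is familiar from step-two sub-Riemannian geometry. We also borrow two standard devices: polynomial approximation of dual feasible functions (compare [8]) and Mañé's action potential [9].

Section 2 establishes the lower bounds, and Section 3 treats the two examples. Three auxiliary statements are proved in Section 4.

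We finish with some conventions. From now on, a *trajectory* is a solution of (1.1) that stays in $Y$ and is generated by a relaxed control $\nu(t)$, whose values are probability measures on $U$. We write $f(\nu,y)=\int f(u,y)\,\nu(du)$, and similarly for costs. A trajectory on $[0,T]$, $T>0$, is *closed* if $y(0)=y(T)$. The occupational measure of a closed trajectory satisfies (1.3). A point $y\in Y$ with $0\in\operatorname{co}f_\varepsilon(U,y)$ is a *rest point*, and it gives a constant closed trajectory. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Lower bounds for the IDLP and SILP problems

We need less than local approximate controllability.

**Assumption II.** The set $Y$ is connected, and the reduced system has either a rest point or a closed trajectory that meets the interior of $Y$.

A locally approximately controllable system on a connected set satisfies this assumption, because two distinct interior points can be joined in both directions.

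**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\sigma$ on $[0,\infty)$ with $\sigma(0)=0$ and $\sigma(t)>0$ for $t>0$.

For any modulus, $\sigma(t)/t$ is nonincreasing. All our lower bounds come from the next statement.

**Theorem 2.2.** *Suppose that Assumption II holds and Assumption I does not. Then there exist a compact set $\Gamma\subset Y$, a point $\bar y\in\Gamma$ and a vector $\bar p\ne0$ with the following property. Let*

$$\bar p^Tf_1(u,\bar y)>0\qquad\forall u\in U \tag{2.1}$$

*(for instance, $f_1\equiv\bar p$). Then there are $c>0$, $K\ge1$ and $r_0\in(0,1)$ such that, for every modulus $\sigma$, the cost $q(y)=\sigma(\operatorname{dist}(y,\Gamma))$ has $G^*(0)=G_d(0)=0$ for all $d$, and*

$$G^*(\varepsilon)\ge G_d(\varepsilon)\ge c\,\sigma(r^2) \tag{2.2}$$

*whenever*

$$0<r\le r_0,\qquad \frac{r\,\sigma(r^2)}{\sigma(r)}\le\varepsilon\le r_0,\qquad d\ge\frac K{r^2}. \tag{2.3}$$

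The proof rests on two statements, both proved in Section 4. The first produces $\Gamma$ and the coordinate $z$.

**Proposition 2.3.** *Suppose that Assumption II holds and Assumption I does not. Then there exist a closed trajectory of the reduced system with image $\Gamma$, an open ball $O$ centered at a point $\bar y\in\Gamma$, a vector $\bar p\neq0$ and a Lipschitz function $z$ on $O$ such that, with $\rho(y)=\operatorname{dist}(y,\Gamma)$:*

*(i) for almost all $y\in O$ and all $u\in U$,*

$$|z(y)|\le\rho(y),\qquad \nabla z(y)^Tf_0(u,y)\ge-C\rho(y),\qquad|\nabla z(y)-\bar p|\le C|y-\bar y|;$$

*(ii) for each open neighborhood $O'$ of $\bar y$, there is a compactly supported $V\in C^1(\mathbf R^m)$ with $\nabla V^Tf_0\ge1$ on $U\times(\Gamma\setminus O')$.*

The second allows us to use Lipschitz test functions in the SILP problem.

**Lemma 2.4.** *Let $Z\subset\mathbf R^m$ be bounded and let $0\le\varepsilon\le1$. Suppose that $\tilde q,\eta:\mathbf R^m\to\mathbf R$ are Lipschitz with constant $\Lambda$, that $\eta$ vanishes outside $Z$, and that*

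$$\tilde q(y)+\nabla\eta(y)^Tf_\varepsilon(u,y)\ge\mu\qquad\text{for almost all }y\in\mathbf R^m\text{ and all }u\in U. \tag{2.4}$$

*Then $\int\tilde q\,d\gamma\ge\mu-C\Lambda/d$ for all $d\geq 1$ and $\gamma\in W_d(\varepsilon)$, where $C$ depends only on $Y,Z,f_0,f_1$.*

*Proof of Theorem 2.2.* Take the objects given by Proposition 2.3. The cost is nonnegative and vanishes along a closed trajectory of the reduced system. Hence $G^*(0)=G_d(0)=0$. No constant below depends on $\sigma,r,\varepsilon$ or $d$.

1\. By (2.1) and (i), we can shrink $O$ so that $\nabla z^Tf_1\ge c_0>0$ almost everywhere in $O$, for all $u$. Choose $s>0$ and a smooth function $0\le\psi\le1$, compactly supported in $O$, such that $\psi(y)=1$ for $|y-\bar y|\le2s$.

Let $V$ be twice the function given by (ii) for $O'=\{|y-\bar y|<s\}$. If $|y-\bar y|\ge2s$ and $\rho(y)<s$, then the points of $\Gamma$ nearest to $y$ lie outside $O'$. By uniform continuity, there is therefore a positive $r_0<\min\{1,s\}$ such that

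$$\nabla V(y)^Tf_\varepsilon(u,y)\ge1\qquad\text{if }\ \rho(y)\le r_0,\quad|y-\bar y|\ge2s,\quad\varepsilon\le r_0. \tag{2.5}$$

Let $M_V$ bound $|\nabla V^Tf_\varepsilon|$ on $U\times\mathbf R^m$ for all $\varepsilon\le1$.

2\. Let (2.3) hold. Put $\chi(t)=\min\{1,(2-t)^+\}$, and define

$$z_r=\max\{-r^2,\min\{z,r^2\}\},\qquad \eta_0=\psi\,\chi(\rho/r)\,z_r,$$

with $\eta_0=0$ outside $O$. Almost everywhere in $O$,

$$\nabla\eta_0=\psi\,\chi(\rho/r)\,1_{\{|z|<r^2\}}\nabla z-\frac{\psi z_r}{r}\,1_{\{r<\rho<2r\}}\nabla\rho+\chi(\rho/r)\,z_r\nabla\psi .$$

Since $|z_r|\le\min\{r^2,\rho\}$, the last two terms have norm at most $C\rho\,1_{\{\rho<2r\}}$. In particular, the Lipschitz constant of $\eta_0$ is bounded independently of $r$.

In the first term we use $\nabla z^Tf_\varepsilon\ge c_0\varepsilon-C\rho$. If $\rho<r^2$, then $\chi(\rho/r)=1$ and $|z|<r^2$. It follows that, for some $C_1>0$,

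$$\nabla\eta_0^Tf_\varepsilon\ge c_0\varepsilon\,\psi\,1_{\{\rho<r^2\}}-C_1\rho\,1_{\{\rho<2r\}}\qquad\text{a.e. in }\mathbf R^m. \tag{2.6}$$

3\. Let $\tilde\sigma(t)=\min\{\sigma(t),\,t\sigma(r^2)/r^2\}$. This is a modulus, it equals $\sigma(t)$ for $t\ge r^2$, and its Lipschitz constant is $\sigma(r^2)/r^2$. Put $\tilde q=\tilde\sigma(\rho)$, so that $\tilde q\le q$.

By concavity, $\tilde q\ge\rho\,\sigma(r)/(2r)$ wherever $\rho\le2r$. Set

$$\lambda=\frac{\sigma(r)}{4C_1r},\qquad c_1=\min\Big\{\frac12,\frac{c_0}{4C_1}\Big\}.$$

From (2.6) and the lower bound on $\varepsilon$ in (2.3) we obtain

$$\tilde q+\lambda\nabla\eta_0^Tf_\varepsilon\ge\tfrac12\tilde q+c_1\sigma(r^2)\,\psi\,1_{\{\rho<r^2\}} .$$

The right-hand side is at least $c_1\sigma(r^2)$ if $\rho(y)\ge r^2$ or $|y-\bar y|\le2s$. At all other points it is nonnegative and (2.5) applies. Consequently (2.4) holds with

$$\mu=\frac{c_1\sigma(r^2)}{1+M_V},\qquad\eta=\lambda\eta_0+\mu V .$$

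4\. The function $\eta$ vanishes outside a fixed bounded set. As $\sigma(r)/r\le\sigma(r^2)/r^2$, both $\eta$ and $\tilde q$ have Lipschitz constant at most $C\sigma(r^2)/r^2$. Lemma 2.4 gives

$$G_d(\varepsilon)\ge\sigma(r^2)\Big(\frac{c_1}{1+M_V}-\frac C{r^2d}\Big),$$

which implies (2.2) if $K$ is large enough. □

For $\bar\varepsilon>0$, define the *stability constant* of the SILP problem by

$$L_d(\bar\varepsilon)=\sup_{0<\varepsilon<\bar\varepsilon}\frac{|G_d(\varepsilon)-G_d(0)|}{\varepsilon}.$$

Theorem 3.3 of [6] says that, under Assumption I, these constants are bounded in $d$ for some $\bar\varepsilon$.

**Corollary 2.5.** *Under the hypotheses of Theorem 2.2, let $f_1$ satisfy (2.1) and let $q=\sigma(\operatorname{dist}(\cdot,\Gamma))$.*

*(i) If $\sigma(t)=t^\beta$ with $0<\beta\le1$, then $G^*(\varepsilon)-G^*(0)\ge c\,\varepsilon^{2\beta/(1+\beta)}$ for all small $\varepsilon$.*

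*(ii) If $\sigma(t)/t\to\infty$ as $t\to0$, then (1.4) fails.*

*(iii) For every modulus $\omega$, one can choose $\sigma$ so that $(G^*(\varepsilon)-G^*(0))/\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*(iv) For every $\bar\varepsilon>0$ and all large $d$, one has $L_d(\bar\varepsilon)\ge c\sqrt d\,\sigma(1/\sqrt d)$. In particular, given positive numbers $a_d=o(\sqrt d)$, one can choose $\sigma$ so that $L_d(\bar\varepsilon)/a_d\to\infty$ for every $\bar\varepsilon>0$.*

*Proof.* For (i), take $r=\varepsilon^{1/(1+\beta)}$. For (iii), take the modulus $\sigma(t)=\omega(\sqrt t)^{1/2}$ and $r=\varepsilon$.

For the other parts, put $\varepsilon_r=r\sigma(r^2)/\sigma(r)\le r$. By (2.2),

$$\frac{G^*(\varepsilon_r)}{\varepsilon_r}\ge\frac{G_d(\varepsilon_r)}{\varepsilon_r}\ge c\,\frac{\sigma(r)}r\qquad\text{for } r\le r_0,\quad d\ge K/r^2.$$

Letting $r\to0$ proves (ii), and $r=\sqrt{K/d}$ gives the inequality in (iv). Finally, the numbers $b_d=(a_d/\sqrt d)^{1/2}$ tend to zero. Thus the least nondecreasing concave majorant of the points $(0,0)$ and $(1/\sqrt d,b_d)$, $d\geq1$, is a modulus, and it has the required property. □

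Combining part (i) with [6, Corollary 3.4] gives a converse to the latter.

**Corollary 2.6.** *Let Assumption II hold and fix $\beta\in(0,1)$. The following are equivalent:*

*(i) Assumption I holds;*

*(ii) the estimate (1.4) holds for all $f_1$ and all continuous costs;*

*(iii) $G^*(\varepsilon)-G^*(0)=o(\varepsilon^{2\beta/(1+\beta)})$ for all constant $f_1$ and all $\beta$-Hölder costs depending only on $y$.*

**Remark 2.7.** Connectedness cannot be dropped. Let $Y$ consist of two disjoint closed balls, with the inclusion of Assumption I valid on the first and with $f_0$ a nonzero constant on the second. For small $\varepsilon$, the measures in $W(\varepsilon)$ do not charge the second ball, so (1.4) holds. We make no claim about systems that have neither rest points nor closed trajectories meeting the interior of $Y$.

## 3. Systems for which the lower bounds are attained

In this section $m\ge2$, the symbol $\|\cdot\|$ denotes the maximum norm, $e_1,\dots,e_m$ is the standard basis, and $\mathbf 1=e_1+\dots+e_m$. Put $\ell(y)=y_1+\dots+y_m$ and consider the linear system

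$$\begin{gathered}f_0(u,y)=u-\ell(y)e_m,\qquad U=\{e_1,\dots,e_m,\,-(e_1+\dots+e_{m-1})\},\\ Y=\{y:\ y_i\ge0\ \ \forall i,\ \ \ell(y)\le1/2\}.\end{gathered} \tag{3.1}$$

The set $\operatorname{co}U$ is a simplex. The barycentric coordinates of a point $x$ in it are $\lambda_0=(1-\ell(x))/m$, the numbers $x_i+\lambda_0$ for $i<m$, and $x_m$. Hence, with $a=1/(8m)$,

$$\{v:\ \|v\|\le2a,\ v_m\ge-\ell(y)\}\subset\operatorname{co}f_0(U,y)\subset\{v:\ v_m\ge-\ell(y)\}\qquad\forall y\in Y. \tag{3.2}$$

Every point of $Y$ is a rest point, so Assumption II holds, while Assumption I fails at $y=0$. Assumption I does hold on a small ball around $y_*=\mathbf 1/(4m)$. The system is therefore also locally approximately controllable (see the comment after Assumption I in [6]).

**Theorem 3.1.** *For the system (3.1), let $f_1$ be any perturbation, and let $q(u,y)$ be any cost that is $\beta$-Hölder in $y$, where $0<\beta\le1$. Then*

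$$|G^*(\varepsilon)-G^*(0)|\le C\varepsilon^{2\beta/(1+\beta)}\qquad\text{for all small }\varepsilon>0.$$

We first introduce the objects used in the proof. After rescaling $\varepsilon$, we may assume that $\|f_1\|\le1$ on $U\times Y$. Constants may depend on $m,\beta,q,f_1$, but not on $\varepsilon$. Define $r$ by

$$\varepsilon=r^{1+\beta}.$$

Then $r^2\le\varepsilon$, and $\varepsilon/r\to0$ as $\varepsilon\to0$.

Let $f,\hat f$ be the maps $f_0,f_\varepsilon$ taken in either order, and let $G,\hat G$ be the corresponding IDLP values. We have $\operatorname{co}f_0(U,y)\subset\operatorname{co}f(U,y)+[-\varepsilon,\varepsilon]^m$. Comparing support functions and using (3.2), we get, for $\varepsilon\le a$,

$$\{v:\ \|v\|\le a,\ v_m\ge\varepsilon-\ell(y)\}\subset\operatorname{co}f(U,y)\qquad\forall y\in Y. \tag{3.3}$$

In particular, $y_*$ is a rest point of both systems for small $\varepsilon$, so $|G|,|\hat G|\le\max|q|$.

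The $m+1$ vectors $f(u,0)$ lie within $\varepsilon$ of the vertices of a simplex. Hence there are $\kappa\in\mathbf R$ and $\theta\in\mathbf R^m$, bounded uniformly for small $\varepsilon$, such that $q(u,0)-G=\kappa+\theta^Tf(u,0)$ for all $u\in U$. The function $Q=q-G-\theta^Tf$ satisfies

$$Q(u,0)=\kappa,\qquad|Q(u,x)-Q(u,y)|\le H\|x-y\|^\beta\qquad\forall u\in U,\ \ x,y\in Y, \tag{3.4}$$

with $H$ independent of $\varepsilon$.

Call $\int Q\,dt$ the *action* of a trajectory of $f$. Closed trajectories have nonnegative action, by the definition of $G$ and because $\theta^Tf$ integrates to zero along them. Let $\Phi(y)$ be the infimum of the actions of trajectories of $f$ from $y$ to $y_*$, and put

$$Y'=\{y:\ y+[-r^2,r^2]^m\subset Y\}.$$

**Lemma 3.2.** *For each sufficiently small $\varepsilon>0$, the function $\Phi$ is bounded on $Y'$, and*

$$\Phi(x)\le\Phi(y)+C\varepsilon\qquad\text{if }\ x,y\in Y',\quad\|x-y\|\le r^2.$$

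The lemma is proved in Section 4.

*Proof of Theorem 3.1.* Since the order of $f,\hat f$ is arbitrary, it suffices to show that $\hat G\ge G-Cr^{2\beta}$.

1\. For every $T>0$, there is a trajectory $\hat y$ of $\hat f$, with a control $\nu$, such that

$$\int_0^Tq(\nu(t),\hat y(t))\,dt\le T\hat G. \tag{3.5}$$

To see this, disintegrate an optimal measure as $\nu_y(du)\,\mu(dy)$. By (1.3), $\mu$ is a stationary solution of the continuity equation for the bounded Borel field $\hat f(\nu_y,y)$. The superposition principle [1, Theorem 8.2.1] gives a probability measure on the integral curves of this field on $[0,T]$, all of whose time marginals equal $\mu$. Almost all these curves stay in $Y$, and their expected cost is $T\hat G$. One of them satisfies (3.5).

2\. Define $\pi(y)=y+8mr^2(y_*-y)$. The convex set $Y$ contains the cube of radius $1/(4m)$ around $y_*$. Therefore $\pi(y)+[-2r^2,2r^2]^m\subset Y$ for $y\in Y$, and every point within $r^2$ of $\pi(y)$ belongs to $Y'$.

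Let $\Delta=c_2r^2/\varepsilon\le c_2$, where $c_2>0$ is a small constant, and put $t_k=k\Delta$. Take $\hat y$ as in (3.5) with $T=t_n$. On $[t_k,t_{k+1}]$, let $x^k$ solve $x'=f(\nu(t),x)$ with $x^k(t_k)=\pi(\hat y(t_k))$.

As $r^2\le\varepsilon$, the derivative of $\pi(\hat y(t))$ differs from $f(\nu(t),\pi(\hat y(t)))$ by at most $C\varepsilon$. Gronwall's inequality gives

$$\|x^k(t)-\pi(\hat y(t))\|\le C\varepsilon\Delta\le r^2$$

if $c_2$ is small enough. Thus $x^k$ stays in $Y'$ and within $Cr^2$ of $\hat y$. By the definition of $\Phi$, by (3.4) and by Lemma 3.2,

$$\begin{aligned}\Phi(\pi(\hat y(t_k)))&\le\int_{t_k}^{t_{k+1}}Q(\nu,x^k)\,dt+\Phi(x^k(t_{k+1}))\\&\le\int_{t_k}^{t_{k+1}}Q(\nu,\hat y)\,dt+Cr^{2\beta}\Delta+C\varepsilon+\Phi(\pi(\hat y(t_{k+1}))).\end{aligned} \tag{3.6}$$

3\. Since $\|f(\nu,\hat y)-\hat y'\|\le\varepsilon$, inequality (3.5) implies

$$\int_0^{t_n}Q(\nu,\hat y)\,dt\le t_n(\hat G-G+C\varepsilon)+C .$$

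Sum (3.6) over $k<n$, divide by $t_n$ and let $n\to\infty$. As $\Phi$ is bounded on $Y'$, we obtain

$$G-\hat G\le C\big(r^{2\beta}+\varepsilon/\Delta+\varepsilon\big)\le Cr^{2\beta}. \qquad\square$$

**Remark 3.3.** By Corollary 2.5(i), the exponent in Theorem 3.1 is exact for the system (3.1). The case $\beta=1$ shows that this system satisfies (1.4) for all Lipschitz costs, although it violates Assumption I. Hence the condition $\sigma(t)/t\to\infty$ in Corollary 2.5(ii) cannot be relaxed either.

For the SILP problems we use the bilinear system

$$f_0((u,w),y)=(u_1,\dots,u_{m-1},w^Ty),\qquad U=[-1,1]^{m-1}\times[-1,1]^m,\qquad Y=[-1,1]^m. \tag{3.7}$$

Its velocity set is $[-1,1]^{m-1}\times[-|y|_1,|y|_1]$, where $|y|_1=\sum|y_i|$. The system is locally approximately controllable and violates Assumption I at $y=0$. It shows that the rate in Corollary 2.5(iv) cannot be raised.

**Theorem 3.4.** *For the system (3.7), let $f_1$ be any perturbation and $q$ any continuous cost. Let $M$ and $M_1$ be the maxima of $|q|$ and $\|f_1\|$ on $U\times Y$. Then*

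$$|G_d(\varepsilon)-G_d(0)|\le16MM_1\sqrt d\,\varepsilon\qquad\text{whenever }\ d\ge1,\quad\varepsilon M_1\le1.$$

*Proof.* For a polynomial $P$ of degree at most $d$, put

$$[P]=\max_{U\times Y}\big(-\nabla P^Tf_0\big)=\max_Y\Big(\sum_{i<m}|\partial_iP|+|y|_1|\partial_mP|\Big).$$

We claim that

$$|\nabla P(y)|_1\le4\sqrt d\,[P]\qquad\forall y\in Y. \tag{3.8}$$

Let $s=1/(2\sqrt d)$. If $|y|_1\ge s$, then $|\partial_mP(y)|\le[P]/s$. If $|y|_1<s$, then one of the points $x=y\pm se_1$ lies in $Y$ and has $|x|_1\ge s$.

Bernstein's inequality (see [4]) bounds the derivative at $t\in(-1,1)$ of a polynomial of degree at most $d$ by $d(1-t^2)^{-1/2}$ times its maximum modulus on $[-1,1]$. Applied to $\partial_1P$ in the last variable, it gives $|\partial_m\partial_1P|\le2d[P]$ on the segment from $y$ to $x$. Hence $|\partial_mP(y)|\le(1/s+2ds)[P]=3\sqrt d\,[P]$, and (3.8) follows.

If $\varepsilon M_1\le1$, then $e_1$ is a rest point of both the reduced and the perturbed system. Both SILP values therefore lie in $[-M,M]$. This proves the theorem when $\varepsilon M_1\sqrt d\ge1/8$.

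In the remaining case we adapt the proof of [6, Theorem 3.3]. Let $f,\hat f$ be $f_0,f_\varepsilon$ in either order, and let $G,\hat G$ now denote their SILP values. By duality ([6, Proposition 2.3]), for each $\delta>0$ there is $P$ of degree at most $d$ with

$$q+\nabla P^Tf\ge G-\delta\qquad\text{on }U\times Y. \tag{3.9}$$

Together with (3.8), this gives $[P]\le2M+\delta+\frac12[P]$, and hence $|\nabla P|_1\le8\sqrt d\,(2M+\delta)$ on $Y$. Integrating (3.9) against an optimal measure for $\hat f$, we find

$$\hat G\ge G-\delta-8\varepsilon M_1\sqrt d\,(2M+\delta).$$

It remains to let $\delta\to0$. □

## 4. Proofs of Proposition 2.3 and Lemmas 2.4 and 3.2

*Proof of Proposition 2.3.* The function

$$k(y)=\min_{|p|=1}\max_{u\in U}p^Tf_0(u,y)$$

is continuous. The rest points are the points where $k\ge0$, and Assumption I says that $k>0$ on $Y$. Since $Y$ is connected, either $k$ has a zero in $Y$ or $k<0$ throughout $Y$.

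1\. Suppose that $k(\bar y)=0$. Then $\bar y$ is a rest point, and some unit vector $\bar p$ satisfies $\bar p^Tf_0(u,\bar y)\ge0$ for all $u$. The proposition holds with $\Gamma=\{\bar y\}$, $z(y)=\bar p^T(y-\bar y)$ and $V=0$.

2\. From now on suppose that $k<0$ on $Y$. A partition of unity gives a continuous vector field $b$ with

$$b(y)^Tf_0(u,y)\ge1\qquad\text{on }U\times Y. \tag{4.1}$$

By Assumption II, a closed trajectory passes through an interior point of $Y$, which we take as the origin. Here $m\ge2$, since for $m=1$ inequality (4.1) would make every trajectory strictly monotone. Choose orthogonal coordinates $y=(\tau,w)\in\mathbf R\times\mathbf R^{m-1}$ and write $f_0=(f^\tau,f^w)$, so that $f^\tau\ge c>0$ on a ball $B\subset Y$ around the origin.

A closed trajectory through the origin must leave $B$, so the durations of such trajectories are bounded away from zero. By compactness of the set of relaxed trajectories, there is one of least duration $T$. Call it $y(\cdot)$, with $y(0)=0$, and extend it periodically. It is a simple closed curve, since otherwise a loop could be removed.

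3\. We modify this curve so that it contains an extremal arc. Put $g=f^w/f^\tau$. After reparametrization by $\tau$, the trajectories in $B$ are exactly the solutions of the Lipschitz differential inclusion

$$dw/d\tau\in\operatorname{co}g(U,\tau,w). \tag{4.2}$$

For a small $t_0>0$, the arc $y([-t_0,t_0])$ lies in $B$ and is the graph of a solution $w_0(\tau)$. The remaining arc $y([t_0,T-t_0])$ misses a smaller open ball $B'$ around the origin. Choose $\tau_0>0$ so small that $w_0$ is defined on $[0,2\tau_0]$, and that every solution on this interval starting at $w_0(0)$ or ending at $w_0(2\tau_0)$ has its graph in $B'$.

Let $R^+$ be the set attainable at time $\tau_0$ from $w_0(0)$. Let $R^-$ be the set of points at time $\tau_0$ from which $w_0(2\tau_0)$ is attainable at time $2\tau_0$. The set $R^+\cap R^-$ is compact and nonempty in $\mathbf R^{m-1}$, so it contains one of its boundary points. This point lies on the boundary of $R^+$ or of $R^-$.

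Let $\bar w$ be a solution on $[0,2\tau_0]$ that passes through this point at time $\tau_0$ and has the same endpoints as $w_0$. Replacing $w_0$ by $\bar w$ on $[0,2\tau_0]$ produces a closed trajectory, which is simple by the choice of $B'$. Denote it again by $y(\cdot)$, and let $\Gamma$ be its image.

We use Clarke's maximum principle for boundary trajectories [3, Section 3.5] in the following form. Suppose that a solution $\bar w$ of a Lipschitz inclusion $w'\in F(\tau,w)$, with nonempty compact convex values, ends on the boundary of the set attainable from its initial point at the final time. Then there is a nowhere vanishing Lipschitz function $p(\tau)$ with $p^T\bar w'=\max_{v\in F(\tau,\bar w)}p^Tv$ almost everywhere.

Apply this on $[0,\tau_0]$ in the case of $R^+$. In the case of $R^-$, apply it on $[\tau_0,2\tau_0]$ in reversed time and change the sign of $p$. In both cases, on an interval $I$,

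$$p(\tau)^T\bar w'(\tau)=h(\tau):=\max_{u\in U}p(\tau)^Tg(u,\tau,\bar w(\tau))\qquad\text{a.e.}$$

4\. Let $\bar\tau$ be the midpoint of $I$. Put

$$\bar y=(\bar\tau,\bar w(\bar\tau)),\qquad\bar p=(h(\bar\tau),-p(\bar\tau))\ne0,\qquad z(\tau,w)=p(\tau)^T(\bar w(\tau)-w).$$

Near $\bar y$, the set $\Gamma$ coincides with the Lipschitz graph of $\bar w$. Hence $|w-\bar w(\tau)|\le C\rho(y)$, and so $|z|\le C\rho$, on a small ball $O$ around $\bar y$. Almost everywhere in $O$,

$$\nabla z=\big(h(\tau)+p'(\tau)^T(\bar w(\tau)-w),\ -p(\tau)\big).$$

As $h$ and $p$ are Lipschitz, $|\nabla z-\bar p|\le C|y-\bar y|$. Also, by the definition of $h$,

$$\nabla z^Tf_0=f^\tau\cdot\big[h(\tau)-p(\tau)^Tg(u,\tau,w)+p'(\tau)^T(\bar w(\tau)-w)\big]\ge-C|w-\bar w(\tau)|\ge-C\rho .$$

Multiplying $z$ and $\bar p$ by a small positive number gives (i).

5\. The set $\Gamma\setminus O'$ lies in an arc $E=y([t_1,t_2])$, where $y(\cdot)$ is injective on $[t_1,t_2]$. Define $V$ on $E$ by

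$$V(y(t))=\int_{t_1}^tb(y(s))^Ty'(s)\,ds .$$

By continuity of $b$, uniformly as $|t-s|\to0$,

$$V(y(t))-V(y(s))-b(y(s))^T(y(t)-y(s))=o(|t-s|). \tag{4.3}$$

By (4.1), $|V(y(t))-V(y(s))|\ge|t-s|$. Thus (4.3) implies $|y(t)-y(s)|\ge c|t-s|$ for small $|t-s|$. By injectivity and compactness, such a bound holds on all of $[t_1,t_2]$.

The remainder in (4.3) is therefore uniformly $o(|y(t)-y(s)|)$. Under this condition, Whitney's theorem [12] extends $V$ to a function in $C^1(\mathbf R^m)$ with $\nabla V=b$ on $E$. Multiplying by a cutoff equal to one near $Y$ and using (4.1), we obtain (ii). □

*Proof of Lemma 2.4.* We use a kernel of Jackson type. Let $n$ be the largest odd integer with $4m(n-1)\le d$, so that $n\ge d/(8m)$. The function

$$j(t)=\Big(\frac{\sin(n\arcsin t)}t\Big)^4$$

is a nonnegative polynomial of degree $4(n-1)$. On $[-1,1]$ it satisfies $j(t)\le\min\{n^4,t^{-4}\}$, and $j(t)\ge(2n/\pi)^4$ for $|t|\le1/n$. Thus $\int_{-1}^1j\,dt\ge cn^3$ and $\int_{-1}^1|t|\,j\,dt\le2n^2$.

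Choose a cube $D=[-R,R]^m$ containing $Y-Z$. Let $J(x)$ be the multiple of $\prod_ij(x_i/R)$ with $\int_DJ\,dx=1$. Then $\int_D|x|J(x)\,dx\le C/d$.

The function $P(y)=\int J(y-x)\eta(x)\,dx$ is a polynomial of degree at most $d$. For $y\in Y$ it satisfies $\nabla P(y)=\int_DJ(x)\nabla\eta(y-x)\,dx$. Applying (2.4) at $y-x$ and using the Lipschitz bounds, we get

$$\tilde q(y)+\nabla P(y)^Tf_\varepsilon(u,y)\ge\int_DJ(x)\big(\mu-C\Lambda|x|\big)\,dx\ge\mu-\frac{C\Lambda}d\qquad\text{on }U\times Y.$$

Integration against $\gamma\in W_d(\varepsilon)$ completes the proof. □

*Proof of Lemma 3.2.* Throughout, $\varepsilon$ is sufficiently small. Note that $\|y\|\le\ell(y)$ on $Y$. By (3.3), the following straight-line motions are available for the system $f$.

- **(M1)** If $x,y\in Y$ and $\ell(x),\ell(y)\ge s\ge2\varepsilon$, the segment from $x$ to $y$ can be traversed in time $\|x-y\|/a+2(x_m-y_m)^+/s$.
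- **(M2)** Put $v^\pm=ae_1\pm\varepsilon e_m$. The velocities $v^+$, $-v^-$ and $a\mathbf 1$ are available everywhere in $Y$.

1\. Let $y\in Y'$. If $\ell(y)\ge2\varepsilon$, then (M1) joins $y$ and $y_*$ in both directions. Otherwise we go from $y$ to $y_*$ through $y+rv^+$, and return through $y+rv^-$. The latter point lies in $Y$ because $y_m\ge r^2\ge r\varepsilon$. At both intermediate points, $\ell\ge ar/2\ge2\varepsilon$.

For fixed $\varepsilon$, all these travel times are bounded. Since closed trajectories have nonnegative action, $\Phi$ is bounded above and below on $Y'$.

Now let $x,y\in Y'$ and $\|x-y\|\le r^2$. Put

$$R=\max\{r,\ \kappa r^{1-\beta}/A\},$$

where the constant $A\ge1$ is fixed in step 4. Then $\kappa\le ARr^{\beta-1}$. We distinguish three cases.

2\. Suppose that $\ell(y)\ge R$. On the segment from $x$ to $y$, the function $\ell$ lies between $\ell(y)/2$ and $2\ell(y)$. By (M1), the segment can be traversed in time at most $Cr^2/\ell(y)$. On it, by (3.4),

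$$Q\le\kappa+2H\ell(y)^\beta\le(A+2H)\,\ell(y)\,r^{\beta-1}.$$

The action is thus at most $Cr^{1+\beta}=C\varepsilon$, as required.

3\. Suppose that $\ell(y)<R=r$, so that $\kappa\le Ar^\beta$. Follow the path

$$x\ \to\ x+rv^+\ \to\ y+rv^-\ \to\ y.$$

By (M2), the first and last legs take time $r$ each. The two intermediate points lie in $Y$, satisfy $\ell\ge ar/2$, and are at most $3r^2$ apart. By (M1), the middle leg takes time at most $Cr$. The whole path has $\ell\le Cr$, so $Q\le Cr^\beta$ on it. The action is again at most $C\varepsilon$.

4\. Suppose finally that $\ell(y)<R$ and $R>r$. Then

$$\kappa=ARr^{\beta-1}\ge AR^\beta. \tag{4.4}$$

Let $\Lambda$ be a Lipschitz constant of $f$ that does not depend on $\varepsilon$. Since $\kappa$ is bounded, we can fix $A\ge\max\{1,52H\}$ so large that (4.4) forces

$$26R\le1/2,\qquad e^{320\Lambda R/a}\le5/4. \tag{4.5}$$

By (3.4) and (4.4),

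$$\kappa/2\le Q\le3\kappa/2\qquad\text{on the part of }Y\text{ where }\ell\le26R. \tag{4.6}$$

Take a trajectory $y(\cdot)$ from $y$ to $y_*$ with action at most $\Phi(y)+\varepsilon$. Since $\ell(y_*)=1/4>R$, there is a first time $T$ with $\ell(y(T))=R$. We claim that

$$T\le320R/a. \tag{4.7}$$

On $[0,T]$ we have $y_m'\ge-R-\varepsilon\ge-2R$, so $y_m(0)-y_m(T)\le2RT$. Compare this part of the trajectory with the path

$$y\ \to\ y+(24R/a)v^+\ \to\ y(T)+24Re_1\ \to\ y(T),$$

which lies in $Y\cap\{\ell\le26R\}$. Its first and last legs take time $24R/a$ each, by (M2) and (M1) respectively.

The two intermediate points satisfy $\ell\ge24R$ and are at most $2R$ apart. Between them the last coordinate drops by at most $2RT+24R\varepsilon/a$. By (M1), the middle leg takes time at most $2R/a+T/6+2\varepsilon/a$. The total time is therefore at most $52R/a+T/6$.

By (4.6) and the near optimality of $y(\cdot)$,

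$$\frac{\kappa T}2\le\frac{3\kappa}2\Big(\frac{52R}a+\frac T6\Big)+\varepsilon .$$

Since $\varepsilon\le R^{1+\beta}\le\kappa R$, this proves (4.7).

5\. We now construct a trajectory from $x$. First move by (M2) to $x+3r^2\mathbf 1$. This has action at most $Cr^2\le C\varepsilon$.

Next apply the control of $y(\cdot)$ for time $T$, and write the resulting solution as $y(t)+\xi(t)$. We have $\xi(0)\in[2r^2,4r^2]^m$. By Gronwall's inequality, (4.5) and (4.7),

$$\|\xi(t)-\xi(0)\|\le(e^{\Lambda T}-1)\|\xi(0)\|\le r^2 .$$

Thus $\xi(t)\in[r^2,5r^2]^m$. The new solution has nonnegative coordinates and satisfies $\ell\le2R$, so it stays in $Y$. Its action exceeds that of $y(\cdot)$ on $[0,T]$ by at most

$$H(5r^2)^\beta T\le Cr^{2\beta}R\le C\varepsilon,$$

because $R=\kappa r^{1-\beta}/A\le Cr^{1-\beta}$.

Both $y(T)+\xi(T)$ and $y(T)$ satisfy $\ell\ge R$. By (M1), we can pass from the first to the second in time at most $Cr^2/R$. By (4.6) and (4.4), this has action at most $C\kappa r^2/R=CA\varepsilon$.

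From $y(T)$ we follow $y(\cdot)$ to $y_*$. The total action is at most $\Phi(y)+C\varepsilon$, which proves the lemma. □
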